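# Dimension-free preconditioning of curvilinear trust region paths at nearly the cost of one Cholesky factorization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Curvilinear trust region methods use the Bunch–Parlett factorization as a cheap substitute for the eigensystem of the Hessian. The resulting distortion of the trust region can be exponential in the dimension n, and on some matrices it is at least √n/3 for every pivot order. We show that the dependence on n can be removed at almost no extra arithmetic cost. Let n be large and n^{-1/20} ≤ ε ≤ 1/6, with εn an integer. For every nonsingular real symmetric B, definite or not, a randomized elimination computes, in exact arithmetic and with probability at least 1 − n^{-10}, a matrix Z such that ZᵀBZ is diagonal and cond(Z) = O(ε^{-16}). It takes (1/3 + O(ε))n³ operations. The bound depends neither on n nor on B. A bound of order 1/ε is unavoidable for methods of this type. As consequences, the preconditional optimal path attains a dimension-free fraction of the optimal model decrease, and a nonmonotonic back tracking method along it has dimension-free second order complexity when the Hessian is Lipschitz and nonsingular at the iterates.

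## 1. Introduction

We consider the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x).\tag{1.1}$$

A curvilinear trust region method minimizes a quadratic model of f along a curve starting at the current point. The optimal path and the modified gradient path of Bulteau and Vial [2] have closed forms once the model Hessian B has been diagonalized. However, even the reduction of B to tridiagonal form takes 4n³/3 operations.

Zhang and Xu [3], and the paper [1] from which we start, therefore use the Bunch–Parlett factorization PBPᵀ = LDLᵀ [4], which takes n³/3 operations, and form the paths in the variables LᵀPδ. Related scalings are used by Gould and Nocedal [5] and by Birgin and Martínez [6].

The analysis in [1] rests on bounds for L and L⁻¹ that are independent of B. These bounds do depend on n. The norm of L⁻¹ can be exponential in n, already for positive definite matrices (Kahan's example, see [7]), and Theorem 6.1 below shows that no pivot rule makes the condition number bounded. So the cheap factorization has had dimension-dependent guarantees, while the dimension-free one has cost four times as much.

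Several lines of work are close to ours.

- Recent bounds on entry growth in pivoted elimination are due to Shah and Urschel [8].
- Random preprocessing in place of pivoting goes back to Parker [9], and was applied to symmetric indefinite matrices in [10]. Urschel [11] gives tight growth estimates after preprocessing by a Haar orthogonal matrix.
- Randomized complete pivoting [12] has the leading cost n³/3, with a growth bound that depends on n.
- Our algorithm borrows three ideas: delayed pivots [13], spectral decomposition of diagonal blocks [14], and keeping only the dominant eigenvalues of an oversampled symmetric sketch [15] (see also [16]).

We know of no earlier method with a leading cost close to n³/3 and a condition number independent of n.

Our main purpose is to give such a method. It applies one sparse random congruence. It then repeatedly diagonalizes a leading block of order O(εn), eliminates the eigenvalues of largest modulus, and carries the others into the next block. It never searches the trailing matrix for a pivot. For nonsingular B and large n, Theorem 4.1 gives cond(Z) = O(ε^{-16}) with high probability, at cost (1/3 + O(ε))n³. For example, ε ≈ 1/log n gives a polylogarithmic condition number at cost (1 + o(1))n³/3.

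There are two difficulties. Multiplying bounds for the individual stages would give an estimate exponential in 1/ε. Also, the same random matrix stands on both sides of an indefinite B, so the usual subspace embedding theorems do not apply. Lemmas 4.6 and 4.2, respectively, deal with these.

Throughout, arithmetic is exact, matrix products are conventional, and a symmetric eigendecomposition of order p is charged O(p³) operations. The results are asymptotic, and we give no rounding error analysis or numerical experiments. We do not settle whether permutations alone always give a condition number polynomial in n.

Section 2 derives the properties of the paths. Section 3 describes the algorithms. Section 4 proves the main theorem, Section 5 treats convergence, and Section 6 gives lower bounds.

## 2. Curvilinear paths

We write ‖·‖ for the 2-norm, σ₁(Y) ≥ σ₂(Y) ≥ … for singular values, and σ_min(Y) for the minimum of ‖Yx‖ over ‖x‖ = 1. The orthogonal projection onto a subspace E is P_E. The letters c and C denote positive absolute constants, which may change from line to line.

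The trust region subproblem is

$$\min\ q(\delta)=g^T\delta+\tfrac12\delta^TB\delta\quad\text{s.t. }\|\delta\|\le\Delta.\tag{2.1}$$

Denote its optimal value by −Pred*(Δ). We call (Z, D) a **κ-factorization** of B if

$$Z^TBZ=D\ \text{ is diagonal},\qquad \kappa^{-1}\|v\|\le\|Zv\|\le\|v\|\quad\text{for all }v.\tag{2.2}$$

With ĝ = Zᵀg, the preconditional subproblem is

$$\min\ \hat g^T\hat\delta+\tfrac12\hat\delta^TD\hat\delta\quad\text{s.t. }\|\hat\delta\|\le\Delta.\tag{2.3}$$

Its solutions are characterized [17] by the existence of μ ≥ 0 with

$$(D+\mu I)\hat\delta=-\hat g,\qquad D+\mu I\succeq0,\qquad \mu(\|\hat\delta\|-\Delta)=0.\tag{2.4}$$

The points δ(Δ) = Zδ̂ form the **preconditional optimal path**. Since D is diagonal, the closed forms in [1] apply. Put Pred(Δ) = −q(δ(Δ)).

**Lemma 2.1** Suppose that (2.2) holds.

(a) The ith smallest eigenvalue of D equals the ith smallest eigenvalue of B times a number in [κ⁻², 1].

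(b) ‖δ(Δ)‖ ≤ Δ and Pred(Δ) ≥ κ⁻²Pred*(Δ).

(c) Pred(θΔ) ≥ θ²Pred(Δ) for 0 ≤ θ ≤ 1.

**Proof** Part (a) is Ostrowski's theorem on congruences. A minimizer δ of q over a centrally symmetric set has gᵀδ ≤ 0, so q(θδ) ≤ θ²q(δ). This gives (c). It also gives (b), because the image under Z of the ball of radius Δ lies between the balls of radii Δ/κ and Δ. □

The same factorization gives access to the unpreconditioned optimal path −(B + μI)⁻¹g.

**Lemma 2.2** Suppose that (2.2) holds, μ > 0, and B + μI ⪰ γμI with 0 < γ ≤ 1. Then

$$\frac{\gamma}{4\kappa^2}(|D|+\mu I)\preceq Z^T(B+\mu I)Z\preceq|D|+\mu I.$$

**Proof** Put T = D + μZᵀZ. The upper bound follows from ZᵀZ ⪯ I. We also have T ⪰ γμκ⁻²I, and hence D ⪰ −μI. Therefore |D| + μI ⪯ D + 3μI ⪯ T + 3μI ⪯ (1 + 3κ²/γ)T. □

Thus preconditioned conjugate gradients finds −(B + μI)⁻¹g to relative energy error η in O(κγ^{-1/2} log(2/η)) iterations. If B is positive definite, one may take γ = 1 for every μ > 0.

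## 3. Algorithms

### Algorithm 1 (factorization)

**Initialization step** Choose an integer h with n^{19/20} ≤ h ≤ n/6. Put

$$\alpha=n/h=1/\varepsilon,\qquad N=n+3h,\qquad m=\lfloor n/(6h)\rfloor,\qquad s=\lceil C_0\alpha^{18}\log^4n\rceil,$$

where C₀ is a sufficiently large absolute constant. For large n we have s ≤ h.

Put n_j = 6hj for 0 ≤ j < m, n_m = n, and r_j = n_j − n_{j−1}. Thus 6h ≤ r_j < 12h.

Draw an n × N matrix G with independent entries, equal to ±s^{-1/2} with probability s/(2n) each and to zero otherwise. Set A⁽⁰⁾ = A = GᵀBG.

**Main step** For j = 1, …, m:

1. Let W_j be the leading block of A⁽ʲ⁻¹⁾ of order r_j + 3h. Find an orthogonal O_j that diagonalizes W_j, with the eigenvalues in order of nonincreasing modulus.
2. Apply the congruence diag(O_j, I) to A⁽ʲ⁻¹⁾. Write the result as $\begin{pmatrix}D_j&K_j^T\\K_j&R_j\end{pmatrix}$, where D_j is diagonal of order r_j.
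3. If D_j is singular, report failure. Otherwise set A⁽ʲ⁾ = R_j − K_jD_j⁻¹K_jᵀ.

**Output** Define the N × N matrices

$$F_j=\operatorname{diag}(I_{n_{j-1}},O_j,I)\ \operatorname{diag}\!\left(I_{n_{j-1}},\begin{pmatrix}I&-D_j^{-1}K_j^T\\0&I\end{pmatrix}\right).$$

Return D = diag(D₁, …, D_m) and, in product form, the matrix Z consisting of the first n columns of GF₁⋯F_m. By construction ZᵀBZ = D.

**Remark 1** Each stage leaves 3h eigendirections of W_j uneliminated. These may be carried through many stages.

### Algorithm 2 (minimization)

**Initialization step** Choose β ∈ (0, 1/2), ω ∈ (0, 1), an integer M ≥ 0, radii Δ_max ≥ ρ > 0, and a point x₀. Let Λ > 0 be a Lipschitz constant of ∇²f. Set k = 0.

**Main step**

1. Compute a κ-factorization of ∇²f(x_k). With g = ∇f(x_k), form the path δ_k(Δ).
2. If Pred_k(ρ) ≤ Λρ³, stop and return x̄ = x_k + δ_k(ρ).
3. Take the first Δ among Δ_max, ωΔ_max, ω²Δ_max, … for which
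$$f(x_k+\delta_k(\Delta))\le\max_{0\le j\le\min\{k,M\}}f(x_{k-j})-\beta\,\mathrm{Pred}_k(\Delta).\tag{3.1}$$
4. Set x_{k+1} = x_k + δ_k(Δ), increase k by one, and go to step 1.

**Remark 2** The reference value in (3.1) is that of Grippo, Lampariello and Lucidi [18]. Back tracking follows the path and needs no further factorization.

## 4. Conditioning analyses

**Theorem 4.1** Let n exceed an absolute constant, let h and α be as in Algorithm 1, and let B be any nonsingular real symmetric matrix of order n. With probability at least 1 − n^{-10}, Algorithm 1 does not fail and

$$c\alpha^{-17/2}\le\sigma_{\min}(Z)\le\|Z\|\le C\alpha^{15/2}.\tag{4.1}$$

On the same event it takes at most n³/3 + O(hn²) operations, and a product with Z or Zᵀ takes at most n² + O(hn).

Dividing Z by Cα^{15/2}, and D by the square of this number, therefore gives a κ-factorization with κ = O(ε^{-16}).

We first analyze a Gaussian matrix in place of G, then transfer the estimates to G, and finish with a deterministic argument.

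Let Γ be an n × N matrix with independent N(0, 1/n) entries. We write Γ_a and G_a for the first a columns of Γ and G. We identify ℝᵃ with the span of the first a coordinate vectors of ℝᴺ, and split a vector as u = u_{≤a} + u_{>a}.

An event is called *overwhelmingly likely* if it fails with probability at most n^C exp(−cn^{9/10}). Note that h ≥ h²/n ≥ n^{9/10}.

We use two standard facts about a p × q standard Gaussian matrix H [19]. Each fails with probability at most 2exp(−τ²/2):

$$\sqrt p-\sqrt q-\tau\le\sigma_{\min}(H)\le\|H\|\le\sqrt p+\sqrt q+\tau\qquad(p\ge q),\tag{4.2}$$

$$\|HY\|\le(\sqrt p+\tau)\|Y\|+\|Y\|_F\qquad(Y\text{ fixed}).\tag{4.3}$$

In particular, ‖Γ‖ ≤ 3 is overwhelmingly likely.

### Estimates for a Gaussian matrix

The first lemma says that Γ_{a+h}ᵀ embeds the range of BΓ_a, although this range depends on Γ and only h columns are independent of it.

**Lemma 4.2** For 1 ≤ a ≤ n it is overwhelmingly likely that

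$$\|y\|\le C\alpha\|\Gamma_{a+h}^Ty\|\qquad\text{for all }y\in\operatorname{range}(B\Gamma_a).$$

**Proof** Write √n Γ_{a+h} = [H, H′], where H has a columns. The polynomial det(HᵀBH) in the entries of H is nonzero, as is seen by taking eigenvectors of B as columns. Hence

$$Y=BH(H^TBH)^{-1}$$

exists almost surely. It satisfies y = YHᵀy for every y in the range of BH. Replacing H by HO, with O orthogonal, replaces Y by YO. So Y and YO have the same law.

We claim that for 2 ≤ r ≤ a/4,

$$\mathbb P\{\sigma_{4r}(Y)>8\sqrt a/r\}\le Ce^{-cr}.\tag{4.4}$$

By counting dimensions, the span of the first a − r + 1 columns of BH contains a unit vector y orthogonal to the first a − r columns of H. It can be chosen independently of the last r − 1 columns of H. The vector Hᵀy lies in the span S of the last r coordinate vectors of ℝᵃ, and r − 1 of its entries are independent standard Gaussians. Thus, except with probability Ce^{-cr}, we have ‖Hᵀy‖ ≥ √r/2, and so

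$$\min_{0\ne v\in S}\frac{\|Yv\|}{\|v\|}\le\frac2{\sqrt r}.\tag{4.5}$$

By invariance, the joint law of this minimum and the singular values of Y does not change if S is replaced by the range of an independent a × r standard Gaussian matrix Ω. The component of Ω along the leading 4r right singular vectors of Y is a 4r × r standard Gaussian matrix. By (4.2), except with probability Ce^{-cr}, every ξ satisfies

$$\|Y\Omega\xi\|\ge\tfrac12\sqrt r\,\sigma_{4r}(Y)\|\xi\|,\qquad\|\Omega\xi\|\le2\sqrt a\,\|\xi\|.$$

Comparison with (4.5) proves (4.4).

Put q = 4⌊h/16⌋. A union bound in (4.4) shows that, with overwhelming likelihood, σ_i(Y) ≤ C√n/i for all q < i ≤ a. Write Y = Y₁ + Y₂, where Y₁ contains the leading min{q, a} terms of the singular value decomposition. Then

$$\|Y_2\|\le C\sqrt n/h,\qquad\|Y_2\|_F\le C\sqrt{n/h}.$$

The matrix H′ is independent of Y, and q ≤ h/4. By (4.2) and (4.3), it is overwhelmingly likely that

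$$\|H'^Ty_1\|\ge\tfrac14\sqrt h\,\|y_1\|\quad\text{for }y_1\in\operatorname{range}(Y_1),\qquad\|H'^TY_2\|\le C\sqrt{n/h}.$$

For y in the range of BH put v = Hᵀy, so that y = Y₁v + Y₂v. We obtain

$$\|y\|\le\frac4{\sqrt h}\Big(\|H'^Ty\|+C\sqrt{n/h}\,\|v\|\Big)+\frac{C\sqrt n}h\|v\|\le\frac{C\sqrt n}h\|[H,H']^Ty\|.$$

The right side equals Cα‖Γ_{a+h}ᵀy‖. □

Define the scales

$$t_d=\alpha\,\sigma_d(B)>0.$$

They are nonincreasing in d and are used only in the analysis.

**Lemma 4.3** For h < d ≤ n − h it is overwhelmingly likely that, for all x ∈ ℝⁿ and u ∈ ℝ^{d−h},

$$\|Bx\|+\alpha^{-2}t_d(\|x\|+\|u\|)\le C\alpha\big(t_d\|x-\Gamma_{d-h}u\|+\|\Gamma_{d+2h}^TBx\|\big).\tag{4.6}$$

**Proof** Let the columns of V be orthonormal eigenvectors of B for the d eigenvalues of largest modulus. By (4.2) with τ = h/(4√n), it is overwhelmingly likely that

$$\sigma_{\min}(\Gamma_{d+h}^TV)\ge\frac1{4\alpha},\qquad\sigma_{\min}(V^T\Gamma_{d-h})\ge\frac1{4\alpha}.$$

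Put e = x − Γ_{d−h}u, and let Q denote the expression in parentheses on the right of (4.6).

By the first bound there is a vector ξ with VᵀΓ_{d+h}ξ = Vᵀe and ‖ξ‖ ≤ 4α‖e‖. Put e′ = e − Γ_{d+h}ξ. Then Vᵀe′ = 0 and ‖e′‖ ≤ Cα‖e‖, so ‖Be′‖ ≤ Ct_d‖e‖.

The vector x − e′ lies in the range of Γ_{d+h}. Lemma 4.2 with a = d + h gives

$$\|Bx\|\le\|Be'\|+C\alpha\|\Gamma_{d+2h}^TB(x-e')\|\le C\alpha Q.$$

The second bound gives

$$\|u\|\le4\alpha\|V^T(x-e)\|\le4\alpha\big(\|Bx\|/\sigma_d(B)+\|e\|\big).$$

Hence t_d‖u‖ ≤ Cα³Q. Finally ‖x‖ ≤ ‖e‖ + 3‖u‖. □

### Transfer to the sparse matrix

We use the spectrum universality theorem of Brailovskaya and van Handel [20], which reads as follows. Let X = X₀ + ΣX_i be self-adjoint of order p, where X₀ is deterministic and the X_i are independent, centered and self-adjoint, with ‖X_i‖ ≤ R. Let X′ be an independent Gaussian matrix whose entries have the same means and covariances as those of X. Put

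$$\sigma^2=\|\mathbb E(X-X_0)^2\|,\qquad\sigma_*^2=\sup_{\|v\|=\|w\|=1}\mathbb E|\langle v,(X-X_0)w\rangle|^2.$$

Then for every ℓ ≥ 0, except with probability pe^{-ℓ}, the Hausdorff distance between the spectra of X and X′ is at most

$$C\big(\sigma_*\ell^{1/2}+R^{1/3}\sigma^{2/3}\ell^{2/3}+R\ell\big).\tag{4.7}$$

The application of this theorem to sparse embeddings, including the augmentation in the next proof, follows [20, 21].

**Lemma 4.4** Let

$$\mathcal P(G)=\mathcal P_0+U_1GV_1+U_2G^TV_2$$

have at most 3n rows and at most 3n columns, with deterministic coefficients satisfying ‖U_i‖‖V_i‖ ≤ b. Except with probability 9n^{-19}, the norms of 𝒫(G) and 𝒫(Γ) differ by at most Cb s^{-1/6} log^{2/3} n, and so do their values of σ_min.

**Proof** Append the rows ηI below 𝒫(G), and call the result T. Apply (4.7) to $X=\begin{pmatrix}0&T\\T^T&0\end{pmatrix}$, with one summand for each entry of G. The Gaussian counterpart is obtained by replacing G with Γ.

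The entries of G are independent, have variance 1/n and are bounded by s^{-1/2}. Since N ≤ 3n/2, it follows that

$$\sigma\le Cb,\qquad\sigma_*\le Cb/\sqrt n,\qquad R\le2b/\sqrt s.$$

Take ℓ = 20 log n. Since log⁴n ≤ s ≤ n, the bound (4.7) is at most ζ = Cb s^{-1/6} log^{2/3} n, whatever η is. Choose η = 2ζ.

The spectrum of X consists of zero and the numbers ±(λ + η²)^{1/2}, where λ runs over the eigenvalues of 𝒫(G)ᵀ𝒫(G). The same description holds for X′. All positive eigenvalues are at least 2ζ, so each positive eigenvalue of either matrix is within ζ of a positive eigenvalue of the other. Comparing the largest ones, and then the smallest ones, proves the lemma with the bound ζ + η. □

**Lemma 4.5** If C₀ is large enough, the following hold with probability at least 1 − n^{-10}. The matrix G has at most 2sN nonzero entries, and

$$\|G\|\le4,\qquad\sigma_{\min}(G_{n-3h})\ge c/\alpha,\qquad\sigma_{\min}(G^T)\ge c/\alpha.\tag{4.8}$$

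Moreover, for all h < d ≤ n − h and all u ∈ ℝᴺ,

$$\|BGu\|+\alpha^{-2}t_d\|u\|\le C\alpha\big(t_d\|u_{>d-h}\|+\|(Au)_{\le d+2h}\|\big).\tag{4.9}$$

**Proof** The number of nonzero entries is binomial with mean sN, so Chernoff's inequality bounds it. The bounds (4.8) follow from (4.2) and Lemma 4.4 with b = 1.

Fix d, and scale B so that t_d = 1. Put J = (B² + α⁻⁴I)^{-1/2} and

$$\mathcal P(G)=\begin{pmatrix}J&-\alpha^2G_{d-h}\\G_{d+2h}^TBJ&0\end{pmatrix}.$$

The vector (J⁻¹x, α⁻²u) has squared norm ‖Bx‖² + α⁻⁴(‖x‖² + ‖u‖²), and 𝒫(G) maps it to (x − G_{d−h}u, G_{d+2h}ᵀBx). Thus, up to constants, (4.6) says exactly that σ_min(𝒫(Γ)) ≥ c/α.

Since ‖BJ‖ ≤ 1, Lemma 4.4 applies with b = α². Its error is at most CC₀^{-1/6}/α. For large C₀, inequality (4.6) therefore holds with G in place of Γ.

Apply it to the pair (Gu, u_{≤d−h}), and use ‖Gu_{>d−h}‖ ≤ 4‖u_{>d−h}‖. This gives (4.9). A union bound over d completes the proof. □

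### The elimination

From now on we assume the conclusions of Lemma 4.5. The remaining argument is deterministic.

Suppose that the stages before stage j have succeeded. Let E_i be the span of the first n_i columns of F₁⋯F_i, with E₀ = {0}.

Moving the orthogonal factors to the left, we can write F₁⋯F_{j−1} = ÕŨ. Here Õ is orthogonal and fixes the coordinates after n_{j−1} + 3h. The matrix Ũ is unit upper triangular, and its trailing block after index n_{j−1} is the identity. In particular,

$$E_{j-1}\subset\mathbb R^{n_{j-1}+3h}\subset\mathbb R^{n_j-3h}.\tag{4.10}$$

For w ∈ ℝ^{r_j+3h}, place w in the positions n_{j−1} + 1, …, n_j + 3h and put

$$z(w)=F_1\cdots F_{j-1}(0,w,0),\qquad\hat w=\tilde O(0,w,0).$$

The map w ↦ ŵ is an isometry onto the orthogonal complement of E_{j−1} in ℝ^{n_j+3h}. Since A⁽ʲ⁻¹⁾ is a Schur complement, we have

$$z(w)-\hat w\in E_{j-1},\qquad Az(w)\perp E_{j-1},\qquad(Az(w))_{\le n_j+3h}=\widehat{W_jw}.\tag{4.11}$$

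The last identity follows from the first two and from z(w′)ᵀAz(w) = w′ᵀW_jw. Note also that ‖z(w)‖² = ‖w‖² + ‖z(w) − ŵ‖².

Call w *kept* if it lies in the span of the first r_j eigenvectors of W_j, and *delayed* if it lies in the span of the others. Then E_j is the orthogonal sum of E_{j−1} and {ŵ : w kept}.

The next lemma uses no quantitative information about the earlier stages. This is why the losses do not multiply.

**Lemma 4.6** Every stage j < m succeeds, and

$$\|BGu\|\le C\alpha^7\|P_{E_j}Au\|\qquad\text{for all }u\in E_j.\tag{4.12}$$

**Proof** We may assume by induction that the earlier stages have succeeded. Write p = n_j, r = r_j and W = W_j, and let |λ₁| ≥ |λ₂| ≥ … be the eigenvalues of W. Put t₊ = t_{p−2h} and t₋ = t_{p+h}, so that t₊ ≥ t₋. Taking d = p − 2h and d = p + h in (4.9) gives

$$\|BGu\|+\alpha^{-2}t_+\|u\|\le C\alpha\big(t_+\|u_{>p-3h}\|+\|(Au)_{\le p}\|\big),\tag{4.13}$$

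$$\|BGu\|+\alpha^{-2}t_-\|u\|\le C\alpha\big(t_-\|u_{>p}\|+\|(Au)_{\le p+3h}\|\big).\tag{4.14}$$

By (4.10) and (4.11), the vectors z(w) and ŵ agree after coordinate p − 3h. So (4.13) gives, for every w,

$$\|z(w)\|\le C\alpha^3\big(\|w\|+\|Ww\|/t_+\big).\tag{4.15}$$

*The kept eigenvalues are not too small.* The eigenvectors numbered r, …, r + 3h span a space of dimension 3h + 1. It contains a unit vector w with ŵ_{>p} = 0, since this imposes 3h conditions. Applying (4.14) to z(w) yields

$$|\lambda_r|\ge c\alpha^{-3}t_-.\tag{4.16}$$

In particular, stage j succeeds.

*The delayed eigenvalues are not too large.* The vector (Az(w))_{≤p} lies in the orthogonal complement of E_{j−1} in ℝᵖ, which has dimension r. Hence it vanishes for some unit w in the span of the first r + 1 eigenvectors. Applying (4.13) to z(w) yields

$$|\lambda_{r+1}|\le\|Ww\|\le\|Az(w)\|\le4\|BGz(w)\|\le C\alpha t_+.\tag{4.17}$$

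Now fix u ∈ E_j, and put v = Au and ν = ‖P_{E_j}v‖. We bound the two terms on the right of (4.14).

Let w be a delayed unit vector. By (4.11), Az(w) is orthogonal to E_j, so vᵀz(w) = 0. Since z(w) − ŵ ∈ E_j, inequalities (4.15) and (4.17) give

$$|v^T\hat w|=|v^T(z(w)-\hat w)|\le\nu\|z(w)\|\le C\alpha^4\nu.$$

These vectors ŵ span the orthogonal complement of E_j in ℝ^{p+3h}. Therefore

$$\|v_{\le p+3h}\|\le C\alpha^4\nu.\tag{4.18}$$

Next write u = u₀ + ŵ, with u₀ ∈ E_{j−1} and w kept. Let w′ be the kept vector with Ww′ = w. Then z(w′) ∈ E_j, and (4.11) and (4.15) give

$$\|w\|^2=u^TAz(w')=v^Tz(w')\le C\alpha^3\nu\,\|w\|\big(1/|\lambda_r|+1/t_+\big).$$

By (4.10), (4.16) and t₋ ≤ t₊, it follows that

$$t_-\|u_{>p}\|\le t_-\|w\|\le C\alpha^6\nu.\tag{4.19}$$

Substituting (4.18) and (4.19) into (4.14) proves (4.12). □

**Proof of Theorem 4.1** By (4.8), G has rank n, and hence so does A. At the last stage W_m is the whole Schur complement, so its rank is n − n_{m−1} = r_m. Thus the last stage also succeeds, and D and Z are nonsingular.

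Partition Z = [Z₁, …, Z_m] according to the stages, and put

$$\Pi_j=Z\operatorname{diag}(I_{n_j},0)Z^{-1}.$$

This is the projection onto GE_j along its B-orthogonal complement. Its transpose projects onto BGE_j along (GE_j)^⊥.

Let 0 < j < m and x ∈ ℝⁿ, and write Π_jᵀx = BGu with u ∈ E_j. Then P_{E_j}Au = P_{E_j}Gᵀx, so Lemma 4.6 gives

$$\|\Pi_j\|\le C\alpha^7.\tag{4.20}$$

This bound is trivial for Π₀ = 0 and Π_m = I.

Every vector Z_jξ has the form Gz(w), with w kept at stage j and ‖w‖ = ‖ξ‖. By (4.11), Gz(w) = (I − Π_{j−1})Gŵ. Hence ‖Z_j‖ ≤ Cα⁷.

We also claim that σ_min(Z_j) ≥ c/α.

- For j < m we have z(w) ∈ ℝ^{n−3h} and ‖z(w)‖ ≥ ‖w‖, so the claim follows from (4.8).
- For j = m write z(w) = z₀ + z₁, with z₀ ∈ ker G and z₁ ⊥ ker G. At this stage the range of z is the whole A-orthogonal complement of E_{m−1}. Since Az₀ = 0, we have z₀ = z(w₀) with W_mw₀ = 0. Thus w₀ is orthogonal to the kept vector w, and (4.8) gives
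$$\|w\|\le\|w-w_0\|\le\|z_1\|\le C\alpha\|Gz(w)\|.$$

For ξ = (ξ₁, …, ξ_m) we have Z_jξ_j = (Π_j − Π_{j−1})Zξ. Consequently

$$\|Z\|\le C\sqrt m\,\alpha^7,\qquad\|\xi\|\le C\sqrt m\,\alpha^8\|Z\xi\|.$$

Since m ≤ α, this proves (4.1).

It remains to count operations. Forming A takes O(sn²), and s ≤ h. At each of the O(n/h) stages, the eigendecomposition, the orthogonal congruence and the multipliers take O(nh²). The updates of the lower triangles take

$$\sum_j r_j(N-n_j)^2+O(n^2)\le N^3/3+O(n^2)=n^3/3+O(hn^2).$$

A product with Z or Zᵀ takes Σ_j 2r_j(N − n_j) + O(hn) ≤ n² + O(hn). □

## 5. Convergence analyses

Once κ is independent of n, the complexity bound follows by a standard argument (compare [6]).

**Theorem 5.1** Suppose that f ≥ f_low, that ∇²f is Λ-Lipschitz, and that step 1 of Algorithm 2 always supplies a κ-factorization. Then Algorithm 2 stops after at most

$$(M+1)\Big(1+\frac{f(x_0)-f_{\rm low}}{\beta\omega^2\Lambda\rho^3}\Big)$$

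steps. The returned point satisfies

$$\|\nabla f(\bar x)\|\le3\kappa\Lambda\rho^2,\qquad\nabla^2f(\bar x)\succeq-3\kappa^2\Lambda\rho I.$$

**Proof** Suppose that the algorithm does not stop at x_k. For Δ ≤ ρ, Lemma 2.1(c) gives Pred_k(Δ) ≥ ΛρΔ² ≥ ΛΔ³. The Taylor remainder is at most ΛΔ³/6, so (3.1) holds for all such Δ. The accepted radius is therefore at least ωρ, and its predicted decrease is at least ω²Λρ³.

The maximum in (3.1) is nonincreasing in k, and it falls by at least βω²Λρ³ in every M + 1 steps. This proves the bound on the number of steps.

At termination, (2.4) gives μρ²/2 ≤ Pred_k(ρ) ≤ Λρ³, so μ ≤ 2Λρ. It also gives

$$g+B\delta=-\mu Z^{-T}\hat\delta,\qquad B\succeq-\mu\kappa^2I.$$

Adding the Taylor errors Λρ²/2 and Λρ proves the two estimates. □

With ρ = (τ/(3κΛ))^{1/2}, the method reaches a gradient of norm at most τ in O(κ^{3/2}τ^{-3/2}) steps. The implied constant does not depend on n.

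If the Hessians at the iterates are nonsingular, Algorithm 1 with a fresh G supplies each factorization with κ = O(ε^{-16}) at cost (1/3 + O(ε))n³. The probability that any of the first K factorizations violates these bounds is at most Kn^{-10}.

## 6. Lower bounds

First, pivoting alone cannot give a dimension-free bound.

**Theorem 6.1** Let B = I + **11**ᵀ, where **1** is the vector of ones. Let PBPᵀ = LDLᵀ be any factorization with pivots of order one or two. Then cond(LΘ) ≥ √n/3 for every nonsingular block diagonal Θ conformal with D.

**Proof** Let r be the order of the first pivot and X its block of multipliers. The projection L diag(I_r, 0)L⁻¹ is unchanged when L is replaced by LΘ, and its squared norm is 1 + ‖X‖². All entries of X equal 1/(r + 1). So the squared norm is 1 + (n − 1)/4 or 1 + 2(n − 2)/9, and both are at least n/9. □

In Algorithm 1, the first k columns of Z lie in the span of the first k + 15h columns of G, for every k. The next theorem shows that this property forces a condition number of order at least 1/ε.

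**Theorem 6.2** Let k = ⌊n/2⌋ and b ≥ 1. Let G be any random matrix with n rows whose law does not depend on B. Then there is a positive definite B for which the following holds with probability at least 1/2. Every nonsingular Z such that ZᵀBZ is diagonal, and whose first k columns lie in the span of the first k + b columns of G, satisfies cond(Z) ≥ cn/b.

**Proof** We may assume that n/b exceeds a large constant. Enlarge the given span, if necessary, to a space E of dimension k + b. Let V be the range of an independent n × k standard Gaussian matrix H.

Szarek's theorem [22] states that a standard Gaussian matrix of order p has σ_{p−i} ≤ Ci/√p, except with probability Ce^{-ci²}, for 1 ≤ i ≤ p/2. Express P_EH in an orthonormal basis of E, and add b independent Gaussian columns to make it square. Apply the theorem with i a sufficiently large constant multiple of b.

Intersecting the resulting singular subspace with ℝᵏ, we find with probability at least 0.9 a subspace of dimension b + 1 on which ‖P_EHξ‖ ≤ Cbn^{-1/2}‖ξ‖. By (4.2), σ_min(H) ≥ c√n with probability at least 0.9. On both events, V contains a subspace V₀ of dimension b + 1 on which ‖P_Ey‖ ≤ C(b/n)‖y‖.

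Almost surely P_V maps E onto V. Let R: V → E be its right inverse of least norm. Choose a deterministic τ > 0 so small that τ‖R‖ ≤ b/n with probability at least 0.9, and put B = P_V + τI.

The span X of the first k columns of Z has codimension b in E. So X contains Ry for some nonzero y ∈ V₀. The vector y′ = BRy = y + τRy lies in BX, and

$$\|P_Xy'\|\le\|P_Ey'\|\le C(b/n)\|y'\|.$$

Put Π = Z diag(I_k, 0)Z⁻¹. Then Πᵀ fixes BX and annihilates X^⊥, so y′ = ΠᵀP_Xy′. Hence cond(Z) ≥ ‖Π‖ ≥ cn/b.

This holds with probability at least 0.7 over G and V. By Fubini's theorem it holds with at least that probability for some fixed V. □

For methods of this type, the best worst-case condition number therefore lies between cε⁻¹ and Cε⁻¹⁶ in the range of ε covered by Theorem 4.1. We have not determined the exact exponent.

## References

[1] The source paper, on approximate trust region methods via three preconditional curvilinear paths with a nonmonotonic back tracking technique.

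[2] J. P. Bulteau and J.-Ph. Vial, Curvilinear path and trust region in unconstrained optimization: a convergence analysis, Math. Programming Study 30 (1987).

[3] J. Zhang and C. Xu, A scaled optimal path trust region algorithm (reference [17] of [1]).

[4] J. R. Bunch and B. N. Parlett, Direct methods for solving symmetric indefinite systems of linear equations, SIAM J. Numer. Anal. 8 (1971).

[5] N. I. M. Gould and J. Nocedal, The modified absolute-value factorization norm for trust-region minimization, in High Performance Algorithms and Software in Nonlinear Optimization, Kluwer, 1998.

[6] E. G. Birgin and J. M. Martínez, A Newton-like method with mixed factorizations and cubic regularization for unconstrained minimization, Comput. Optim. Appl. 73 (2019).

[7] N. J. Higham, Accuracy and Stability of Numerical Algorithms, 2nd ed., SIAM, 2002.

[8] R. Shah and J. Urschel, Entry growth in Gaussian elimination, arXiv:2608.19189.

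[9] D. S. Parker, Random butterfly transformations with applications in computational linear algebra, UCLA technical report, 1995.

[10] D. Becker, M. Baboulin and J. Dongarra, Reducing the amount of pivoting in symmetric indefinite systems, PPAM 2011.

[11] J. Urschel, On the growth factor of random matrices, arXiv:2610.06785.

[12] Y. Feng, J. Xiao and M. Gu, Randomized complete pivoting for solving symmetric indefinite linear systems, SIAM J. Matrix Anal. Appl. 39 (2018).

[13] I. S. Duff and J. K. Reid, The multifrontal solution of indefinite sparse symmetric linear equations, ACM Trans. Math. Software 9 (1983).

[14] N. Lindquist, P. Luszczek and J. Dongarra, Using additive modifications in LU factorization instead of pivoting, ICS 2023.

[15] Y. Nakatsukasa and T. Park, Randomized low-rank approximation for symmetric indefinite matrices, SIAM J. Matrix Anal. Appl. 44 (2023).

[16] Y. Chen, Y. Nakatsukasa, A. Narendran and T. Park, Nyström method for symmetric indefinite matrices, arXiv:2608.20531.

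[17] D. C. Sorensen, Newton's method with a model trust region modification, SIAM J. Numer. Anal. 19 (1982).

[18] L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method, SIAM J. Numer. Anal. 23 (1986).

[19] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in Handbook of the Geometry of Banach Spaces, vol. I, 2001; for (4.3) see also N. Halko, P.-G. Martinsson and J. A. Tropp, SIAM Review 53 (2011), Section 10.

[20] T. Brailovskaya and R. van Handel, Universality and sharp matrix concentration inequalities, Geom. Funct. Anal. 34 (2024).

[21] S. Chenakkod, M. Dereziński, X. Dong and M. Rudelson, Optimal embedding dimension for sparse subspace embeddings, STOC 2024.

[22] S. J. Szarek, Condition numbers of random matrices, J. Complexity 7 (1991).
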